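\documentclass[authoryear,review,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ang}[1]{\left\langle{#1}\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Nearly Logarithmically Many Cutting Planes Solve Smoothed and Random Capacitated Max-Sum Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cutting plane algorithms solve Euclidean max-sum problems with thousands of binary variables in seconds, although their convergence proofs allow exponentially many iterations. This paper bounds the number of iterations needed to prove exact optimality on perturbed and on random instances. For smooth concave objectives, under a matroid constraint and a fixed number of linear inequalities with a Slater margin, a Gaussian perturbation of the linear term of fixed relative size reduces the number to $(\log n)^{1+o(1)}$. For quadratic objectives, the dependence on the perturbation size is optimal up to a constant in the exponent. For the nonconcave capacitated diversity problem with random weights and random locations in $s=n^{o(1)}$ coordinates, $O(\log n)+s^{o(1)}$ iterations suffice without any perturbation. With a cardinality constraint instead, and $s\ge\log^{10}n$, at least $\exp(\sqrt s/\log^4n)$ tangent planes are necessary. The main tool is an isolation lemma for clusters of near-optimal solutions.
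\end{abstract}

\begin{keyword}
Euclidean distance matrix \sep cutting plane methods \sep outer approximation \sep smoothed analysis \sep average-case analysis
\end{keyword}

\maketitle

\section{Introduction}

In this paper, we prove nearly logarithmic bounds on the number of cutting planes needed to solve broad classes of nonlinear binary programs exactly. The motivating case is the \emph{Euclidean max-sum problem}. For distinct locations $v_1,\dots,v_n\in\R^s$ with distance matrix $Q$, and a polytope $P$, it reads
\begin{equation}\tag{EMSP}\label{emsp}
\max\ f(x):=\tfrac12\ang{Qx,x}\qquad\text{s.t.}\quad x\in P\cap\{0,1\}^n.
\end{equation}
The matrix $Q$ is nonsingular, has exactly one positive eigenvalue, and is negative definite on vectors with zero sum (Schoenberg, 1937). The problem models the selection of dispersed facilities and of diverse samples. Cevallos et al.\ (2016) give approximation schemes and hardness results for problems of this type.

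Spiers et al.\ (2023) solved \eqref{emsp} under a cardinality constraint by replacing $f$ with its tangent planes. Bui et al.\ (2023) showed that this approach remains exact for every $P$, even though $f$ is not concave. Their experiments raise two questions. Why does an algorithm whose convergence proof rests on the finiteness of $\{0,1\}^n$ solve random capacitated instances with $3000$ variables in about a second? And why does a larger number of coordinates make cardinality-constrained instances harder, but not capacitated ones? They point out this second contrast in their conclusion and ask which instances are difficult.

The first question also concerns outer approximation (Duran and Grossmann, 1986) and the extended cutting plane method (Westerlund and Pettersson, 1995). For a concave objective, linear constraints and binary variables, these coincide with the algorithm studied here. Outer approximation can need $2^n$ iterations (Hijazi et al., 2014). Recent work studies convergence and stronger cuts for binary problems (Bui et al., 2025; Bui and De Marchi, 2025), but we know of no earlier average-case or smoothed bound on the number of iterations. For \emph{linear} binary programs the probabilistic theory is well developed. Random instances have small integrality gaps (Lueker, 1982; Dyer and Frieze, 1989) and polynomial branch and bound trees (Dey et al., 2021; Borst et al., 2023). Beier and V\"ocking (2006) analysed perturbed instances in the framework of Spielman and Teng (2004).

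We give asymptotic answers to both questions.
\begin{enumerate}
\item Take a smooth concave objective, a matroid constraint, and a fixed number of linear inequalities with a Slater margin. All the data may be adversarial. After a Gaussian perturbation of the linear term of relative size $\sigma$, the algorithm needs $C_\sigma(\log n)^{1+\eps}$ iterations, whatever the rank of the Hessian (Theorem~\ref{thm:smooth}). For quadratic objectives $C_\sigma=e^{O(1/\sigma)}$, and this is optimal (Proposition~\ref{prop:lower}).
\item On random capacitated instances of \eqref{emsp}, which are nonconcave and have no linear term, the algorithm needs $O(\log n)+e^{O(\sqrt{\log s})}$ iterations (Theorem~\ref{thm:cdp}).
\item On the same locations with a cardinality constraint, any proof of optimality by tangent planes uses at least $\exp(\sqrt s/\log^4n)$ of them once $s\ge\log^{10}n$ (Theorem~\ref{thm:mdp}).
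\end{enumerate}
The last two results assume $s=n^{o(1)}$. For $s=\lceil\log^{12}n\rceil$, they give $O(\log n)$ cuts for one problem and at least $n^{\log n}$ for the other. All bounds count cuts, that is, calls to a mixed-integer linear solver. They do not bound the time taken by each call.

To see the idea, take $f(x)=\ang{c,x}-\frac12\norm{x}^2$ on $\{0,1\}^n$. If $c=\frac12\one$, then all $2^n$ points are optimal and each needs its own tangent plane. If $c$ is perturbed, few coordinates remain undecided. In general, a tangent plane removes the points of loss about $t$ within distance about $\sqrt t$, in a metric determined by the curvature of $f$. We show that the points of loss at most $t$ typically form a bounded number of clusters of this radius, although there may be very many such points. Each halving of $t$ then costs few cuts.

Section~\ref{sec:count} develops this counting argument and proves the smoothed bound. Section~\ref{sec:random} treats the two random diversity problems.

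\section{Counting cutting planes}\label{sec:count}

Let $f$ be differentiable, let $\K\subset\{0,1\}^n$ be nonempty, and put
\[
f^*:=\max_{\K}f,\qquad h(x,y):=f(y)+\ang{\nabla f(y),x-y}.
\]
We study the following method, with ties broken arbitrarily.

\begin{algorithm}[H]
Choose $x^0\in\K$\\
\For{$k=1,2,\dots$}{
Let $x^k$ maximise $\min_{j<k}h(x,x^j)$ over $x\in\K$, with value $\theta^k$\\
Stop if $\theta^k\le\max_{j\le k}f(x^j)$
}
\caption{Cutting plane method.}\label{alg}
\end{algorithm}

The method is exact provided that $\theta^k\ge f^*$ for all $k$. This holds when $f$ is concave. It also holds for \eqref{emsp} when $x^0$ has maximum cardinality (Bui et al., 2023, Theorem 3 and Proposition 4), and we use that starting point for \eqref{emsp}.

A finite set $Y$ is a \emph{certificate} if $\min_{y\in Y}h(x,y)\le f^*$ for all $x\in\K$. A run of $k$ iterations yields a certificate of size $k$.

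Throughout, $C$ and $\kappa$ denote large and small positive constants that may change from line to line. The vectors $g,g'$ are independent standard Gaussians. A number is \emph{dyadic} if it lies in $2^{\mathbb Z}$. The \emph{width} of a set $U$ is $\E\sup_{u\in U}\ang{g',u}$. Sudakov's inequality states that a set containing $J$ points at mutual distance at least $\delta$ has width at least $\kappa\delta\sqrt{\log J}$ (Ledoux and Talagrand, 1991).

\subsection{Clusters of near-optimal solutions}

Fix a matrix $B$ such that
\begin{equation}\label{eq:control}
h(x,y)-f(x)\le\tfrac12\norm{B(x-y)}^2\qquad(x,y\in\K).
\end{equation}
The \emph{loss} of $x$ is $f^*-f(x)$. Let $S_t$ be the set of points of $\K$ with loss at most $t$. Let $M(t)$ be the largest size of a subset of $S_t$ whose distinct members satisfy $\norm{B(x-y)}^2\ge t/4$.

Bounding iterations by packing numbers of near-optimal sets is a familiar device in Lipschitz optimisation (Perevozchikov, 1990; Munos, 2011). Here it takes the following form.

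\begin{lemma}\label{lem:iter}
Suppose $\theta^k\ge f^*$ for all $k$. The number of iterations is at most the number of distinct iterates. If $j<k$ and $x^k$ has loss greater than $t/2$, then
\begin{equation}\label{eq:sep}
h(x^k,x^j)-f(x^k)>t/2.
\end{equation}
In particular, at most $M(t)$ distinct iterates have loss in $(t/2,t]$.
\end{lemma}
\begin{proof}
If $x^k$ repeats an earlier iterate, then $\theta^k\le f(x^k)$ and the algorithm stops. Inequality \eqref{eq:sep} follows from $h(x^k,x^j)\ge\theta^k\ge f^*$. The last claim follows from \eqref{eq:control}.
\end{proof}

The isolation lemma (Mulmuley et al., 1987; Beier and V\"ocking, 2006) says that a random linear term makes $S_t$ a single point when $t$ is very small. We need a statement about every $t$. Chatterjee and Ray (2024) use packing numbers of near-optimal solutions to study the stability of particular random problems. The next lemma applies to an arbitrary feasible set, and its bound does not depend on $t$. It uses the inequality of Vitale (1996) for the Wills functional: for every finite $\Xi\subset\R^n$,
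\begin{equation}\label{eq:vitale}
\E\exp\max_{\xi\in\Xi}\left(\ang{g,\xi}-\tfrac12\norm{\xi}^2\right)\le\exp\E\max_{\xi\in\Xi}\ang{g,\xi}.
\end{equation}

\begin{lemma}\label{lem:cluster}
Let $f(x)=f_0(x)+L\ang{g,x}$, where $f_0$, $\K$, $B$ and $L>0$ are deterministic. Suppose that $\norm{Bx-w}\le R$ on $\K$ for a fixed vector $w$. Then, for all $t,\eps>0$ and integers $J\ge1$,
\[
\PP(M(t)\ge J)\le 2J^{\eps-1}\exp\left(\frac{64R\norm{B}_F}{\eps L}\right).
\]
\end{lemma}
\begin{proof}
We may assume $J\ge2$. Put $u_x=Bx-w$, $\beta=64/\eps$ and $\tau^2=t/(64\log J)$. Let $\gamma$ be the density of $N(0,\tau^2I)$, and let $\varrho$ be the density of $c=Lg$. Define
\[
W:=\int\max_{x\in S_t}\gamma(y-u_x)\,dy.
\]
If $M(t)\ge J$, take $J$ points $u_x$, with $x\in S_t$, at mutual distance at least $\sqrt t/2$. The Gaussian centred at one of them gives its Voronoi cell mass at least $1-Je^{-t/(32\tau^2)}\ge1/2$. Hence $W\ge J/2$.

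To bound $\E W$, let $\hat x(z)$ maximise $f_0(x)+\ang{z,x}-\frac\beta2\norm{u_x}^2$ over $\K$, and put $\hat u(z)=u_{\hat x(z)}$. When $z=c+\beta B^Ty$, the same point maximises $f(x)-\frac\beta2\norm{y-u_x}^2$. Every $x\in S_t$ therefore satisfies
\[
\norm{y-u_x}^2\ge\norm{y-\hat u(z)}^2-2t/\beta,
\]
that is, $\gamma(y-u_x)\le J^\eps\gamma(y-\hat u(z))$. Substitute $z$ for $c$, and then $y'=y-\hat u(z)$ for $y$. This gives
\begin{align*}
\E W&\le J^\eps\int\gamma(y')\int\varrho\left(z-\beta B^Ty'-\beta B^T\hat u(z)\right)dz\,dy'\\
&\le J^\eps\int\max_{x\in\K}\varrho\left(z-\beta B^Tu_x\right)dz.
\end{align*}
The last integral is the left side of \eqref{eq:vitale} for $\Xi=\{\beta B^Tu_x/L:x\in\K\}$. This set has width at most $\beta R\,\E\norm{Bg}/L\le\beta R\norm{B}_F/L$. Markov's inequality completes the proof.
\end{proof}

We shall have $\norm{B}_F\le\sqrt n$ and $L$ of order $n$. To use the lemma, we must place the near-optimal points in a deterministic ball of radius $O(\sqrt n)$. Say that a polytope has \emph{$\nu$-sparse edges} if each edge direction has at most $\nu$ nonzero entries.

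\begin{lemma}\label{lem:cov}
Let $P\subset[0,1]^n$ have $\nu$-sparse edges. Put $H(c)=\max_{x\in P}\ang{c,x}$, let $x(c)$ be the almost everywhere unique maximiser, and put $H_L(c)=\E H(c+Lg)$. Then, for every $c$,
\[
0\preceq\nabla^2H_L(c)\preceq\frac{\nu}{\sqrt{2\pi}L}I,\qquad \operatorname{Cov}x(c+Lg)\preceq\nu^2I.
\]
\end{lemma}
\begin{proof}
The gradient of $H$ jumps by an edge vector $z$ across a piece of the hyperplane $z^\perp$. Hence $\nabla^2H_L(c)$ is a nonnegative combination of matrices $zz^T$ with $\nu$-sparse $z$. By Cauchy--Schwarz, each of these is dominated by $\nu$ times its diagonal. Moreover,
\[
\partial_{ii}H_L(c)=L^{-1}\E[g_ix_i(c+Lg)]\le(\sqrt{2\pi}L)^{-1}.
\]
This proves the first claim.

For the second, let $W_u$ be a standard Brownian motion. The martingale $\nabla H_{L\sqrt{1-u}}(c+LW_u)$ ends at $x(c+LW_1)$. Its differential is $LA_u\,dW_u$, where $A_u=\nabla^2H_{L\sqrt{1-u}}(c+LW_u)$ and $\E A_u=\nabla^2H_L(c)$. The It\^o isometry and the first claim give
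\[
\operatorname{Cov}x(c+Lg)=L^2\int_0^1\E A_u^2\,du\preceq\int_0^1\frac{\nu L\,du}{\sqrt{2\pi(1-u)}}\,\nabla^2H_L(c)\preceq\frac{\nu^2}{\pi}I.\qedhere
\]
\end{proof}

\subsection{Smoothed iteration bounds}

Consider the objective
\begin{equation}\label{eq:model}
f(x)=\ang{c,x}-\varphi(Bx),\qquad c=c^0+Lg,
\end{equation}
where $\varphi$ is convex with $1$-Lipschitz gradient, $\nabla\varphi(0)=0$, and the columns of $B$ have norm at most one. The number of rows of $B$ is unrestricted, and \eqref{eq:control} holds. The partial derivatives of $\varphi(Bx)$ on the unit cube can be as large as $n$, so $L=\sigma n$ is a perturbation of relative size $\sigma$. For $0<\sigma\le1$, put
\[
\Sigma:=\sigma^{-1}\ \text{ if }\varphi=\tfrac12\norm{\cdot}^2,\qquad\Sigma:=\sigma^{-3/2}\ \text{ otherwise}.
\]

\begin{proposition}\label{prop:scales}
Let $f$ be as in \eqref{eq:model}, with $c^0$ arbitrary, $n\ge3$ and $L\ge\sigma n$. Let $P\subset[0,1]^n$ have $\nu$-sparse edges and contain $\K$. For $\eta\in(0,1)$ and $\Gamma\ge1$, there are $C=C(\nu,\Gamma,\eta)$ and a dyadic $t_0\in[\sigma/C,1]$ with the following property. For each $\eps\in(0,1]$, outside an event of probability $\eta$, the inequality $\max_Pf-f^*\le\Gamma n$ implies that
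\begin{enumerate}
\item[a.] $S_{t_0}$ is a single point;
\item[b.] $M(t)\le e^{C/\sigma}$ for every dyadic $t\ge n$;
\item[c.] the sum of $M(t)$ over dyadic $t\in[t_0,n]$ is at most $e^{C\Sigma/\eps}(\log n)^{1+\eps}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We discard four events, each of probability at most $\eta/4$.

If $|S_t|>1$, then for some $i$ the best values with $x_i=0$ and with $x_i=1$ differ by at most $t$. Given the other coefficients, this confines $c_i$ to an interval of length $2t$. Thus $\PP(|S_t|>1)\le t/\sigma$, which gives (a).

By Brouwer's theorem there is a deterministic $w\in BP$ with
\[
w=B\nabla H_L\left(c^0-B^T\nabla\varphi(w)\right).
\]
Put $\tilde c=c-B^T\nabla\varphi(w)$ and $X=x(\tilde c)$, so that $\E BX=w$. Lemma~\ref{lem:cov} gives $\E\norm{BX-w}^2\le\nu^2n$, so we may assume $\norm{BX-w}^2\le Cn$. Up to a term independent of $x$, we have $f(x)=-\rho(x)-D(x)$, where
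\[
\rho(x)=H(\tilde c)-\ang{\tilde c,x},\qquad D(x)=\varphi(Bx)-\varphi(w)-\ang{\nabla\varphi(w),Bx-w}.
\]
Both are nonnegative on $P$, while $\rho(X)=0$ and $D(X)\le Cn$. Since $f^*\ge f(X)-\Gamma n$,
\begin{equation}\label{eq:local}
\rho(x)+D(x)\le t+Cn\qquad(x\in S_t\cup\{X\}).
\end{equation}

For $\beta>0$, define
\[
Z_\beta:=\E_{g'}H(\tilde c+\beta B^Tg')-H(\tilde c)=\int_0^\beta\E_{g'}\ang{B^Tg',x(\tilde c+uB^Tg')}du.
\]
The Hessian bound in Lemma~\ref{lem:cov} gives $\E Z_\beta\le\nu\beta^2/\sigma$. The covariance bound and Minkowski's inequality show that $Z_\beta$ has standard deviation at most $\nu\beta\sqrt n$. Take $\beta=\sqrt{\sigma t}$. Then
\[
\PP\left(Z_\beta>(\nu+C)t\right)\le\frac{\nu^2n}{C^2t},
\]
so we may assume $Z_\beta\le Ct$ for all dyadic $t\ge n$ simultaneously. For $x\in P$ we have
\[
\beta\ang{g',Bx}\le H(\tilde c+\beta B^Tg')-H(\tilde c)+\rho(x).
\]
By \eqref{eq:local}, the set $B(S_t\cup\{X\})$ therefore has width at most $C\sqrt{t/\sigma}$. Sudakov's inequality gives (b).

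The diameter of a set is at most $\sqrt{2\pi}$ times its width. Hence
\[
S_n\subset\K':=\{x\in\K:\norm{Bx-w}\le R\},\qquad R=C\sqrt{n/\sigma}.
\]
If $\varphi=\frac12\norm{\cdot}^2$, then \eqref{eq:local} allows $R=C\sqrt n$ instead. In both cases $R\norm{B}_F/L\le C\Sigma$. The set $\K'$ is deterministic, and its packing numbers $M'(t)$ equal $M(t)$ for $t\le n$ whenever $S_n\subset\K'$. Apply Lemma~\ref{lem:cluster} to $\K'$ with $\eps/2$, and sum the tail bound. We get
\[
\E\min\{M'(t),J\}\le e^{C\Sigma/\eps}J^{\eps/2}.
\]
There are at most $C\log(n/\sigma)$ dyadic $t\in[t_0,n]$. Summing over them,
\[
\PP\Big(\sum_tM'(t)\ge J\Big)\le C\log(n/\sigma)\,e^{C\Sigma/\eps}J^{\eps/2-1}.
\]
Choose $J$ to make this at most $\eta/4$. Since $(1-\eps/2)^{-1}\le1+\eps$, we obtain (c).
\end{proof}

Now let $P_0$ be a polytope with binary vertices and $2$-sparse edges. Examples are the unit cube and the independence and base polytopes of any matroid. Let
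\[
P=\{x\in P_0:Ax\le b\},\qquad \K=P\cap\{0,1\}^n,\qquad A\in[-1,1]^{m\times n}.
\]
We say that $P$ has \emph{margin} $\alpha>0$ if $Ax^\circ\le b-\alpha n\one$ for some $x^\circ\in P_0$. Packing, covering and mixed-sign rows are all allowed.

\begin{theorem}\label{thm:smooth}
Let $P$ have margin $\alpha$, and let $n\ge3+2m/\alpha$. Let $f$ be as in \eqref{eq:model}, with $\norm{c^0}_\infty\le n$ and $L=\sigma n$. For $\eta\in(0,1)$ and $\eps\in(0,1]$, with probability at least $1-\eta$, Algorithm~\ref{alg} stops with an optimal solution after at most
\[
e^{C\Sigma/\eps}(\log n)^{1+\eps}
\]
iterations, from every starting point. The constant $C$ depends only on $m$, $\alpha$ and $\eta$.
\end{theorem}
\begin{proof}
A $j$-dimensional face of $P$ lies in a face of $P_0$ of dimension at most $j+m$. The directions of that face are spanned by $j+m$ edge directions, so at most $2(j+m)$ coordinates vary on it. Thus $P$ has $\nu$-sparse edges with $\nu=2m+2$. The same holds for $P'=\{x\in P_0:Ax\le b-2m\one\}$.

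The oscillation of $f$ on the unit cube is at most $\norm{c}_1+n^2/2$. With probability $1-\eta/2$ this is at most $Cn^2$. Moving a maximiser over $P$ a fraction $2m/(\alpha n)$ of the way to $x^\circ$, and using concavity, gives $\max_{P'}f\ge\max_Pf-Cn$.

We round in the manner of Ageev and Sviridenko (2004). The function
\[
\tilde f(x)=f(x)-\frac\nu2\sum_ix_i(1-x_i)
\]
is convex along every $\nu$-sparse direction $z$, because $\norm{Bz}^2\le\nu\norm{z}^2$. From the relative interior of a face of $P'$, we can therefore move along an edge direction to a smaller face without decreasing $\tilde f$. So $\tilde f$ is maximised over $P'$ at a vertex $y$. This vertex lies in a face of $P_0$ on which at most $2m$ coordinates vary. That face is contained in $P$, and $\tilde f$ is convex on it. One of its vertices $x\in\K$ thus satisfies
\[
f(x)=\tilde f(x)\ge\tilde f(y)\ge\max_{P'}f-\nu n/8.
\]
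Hence $\max_Pf-f^*\le Cn$. Apply Proposition~\ref{prop:scales} with $\eta/2$, and sum the bound of Lemma~\ref{lem:iter} over dyadic $t\le Cn^2$.
\end{proof}

The theorem covers max-sum diversity with perturbed site values and \emph{arbitrary} locations in any dimension. Scale $Q$ so that $q_{ij}\le1/2$, and let $B^TB=[q_{i1}+q_{j1}-q_{ij}]$, which is positive semidefinite with diagonal at most one. On the hyperplane $\sum_ix_i=p$,
\[
\tfrac12\ang{Qx,x}=p\sum_iq_{i1}x_i-\tfrac12\norm{Bx}^2,
\]
and the tangent planes of the two sides agree there. So we may take any matroid base polytope as $P_0$, and any site values in $[0,n/2]$.

The exponential dependence on $1/\sigma$ cannot be avoided, wherever the cuts are placed.

\begin{proposition}\label{prop:lower}
Let $\K=\{0,1\}^n$, $B=I$, $\varphi=\frac12\norm{\cdot}^2$, $c^0=\frac12\one$ and $L=\sigma n$, with $1/n\le\sigma\le1$. With probability at least $1-e^{-\kappa/\sigma}$, every certificate has at least $e^{\kappa/\sigma}$ points.
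\end{proposition}
\begin{proof}
On $\K$ we have $f(x)=L\ang{g,x}$. By Chernoff's bound, the number $j$ of indices with $|Lg_i|\le1/64$ is at least $\kappa/\sigma$ with the stated probability. Changing any of these coordinates in the optimum gives a point of $S_{j/64}$. The Gilbert--Varshamov bound supplies $e^{j/8}$ such points at mutual squared distance at least $j/4$. For such a point, $h(x,y)\le f^*$ forces $\norm{x-y}^2\le j/32$. No $y$ can serve two of them.
\end{proof}

\section{Random instances}\label{sec:random}

Let $v_1,\dots,v_n$ be independent and uniform on $[0,1]^s$, where $2\le s=n^{o(1)}$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. We scale distances as $q(u,v)=\norm{u-v}/\sqrt s$, which does not affect the algorithm. Write $\phi_x(v)=\sum_jx_jq(v,v_j)$.

Let $o$ be the centre of the cube, and put $\chi(v)=\frac12+q(o,v)\le1$. The kernel
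\begin{equation}\label{eq:kernel}
\chi(u)\chi(v)-q(u,v)=\big[q(o,u)+q(o,v)-q(u,v)\big]+\big(\tfrac12-q(o,u)\big)\big(\tfrac12-q(o,v)\big)
\end{equation}
is positive semidefinite. Hence $Q=\chi\chi^T-B^TB$, where $\chi_i=\chi(v_i)$ and the columns of $B$ have norm at most one. This $B$ satisfies \eqref{eq:control}.

We use one fact about volumes. If $\psi$ is convex and continuous on the cube, with minimum $u_0$, and $F(u)=\operatorname{vol}\{\psi\le u\}$, then on $(u_0,\infty)$
\begin{equation}\label{eq:bm}
\log F\text{ is concave}\qquad\text{and}\qquad F(u)/(u-u_0)^s\text{ is nonincreasing}.
\end{equation}
Both statements follow from the Brunn--Minkowski inequality.

\subsection{Capacitated diversity problem}

Let the weights $a_i$ be independent and uniform on $[0,1]$, and independent of the locations. Fix $\alpha\in(0,1/2)$, and consider \eqref{emsp} with
\[
P=\{x\in[0,1]^n:\ang{a,x}\le\alpha n\}.
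\]
This is a slight idealisation of the generator of Bui et al.\ (2023), who draw weights from $[1,1000]$ and take a fixed fraction of their sum as the capacity. Constants may depend on $\alpha$, but not on $s$. Put
\[
\ell=\lceil s\log^2n\rceil,\qquad L=\ell^5=n^{o(1)}.
\]

Our reference point $\bar x$ maximises $f$ over $\bar P=\{x\in[0,1]^n:\ang{a,x}\le\alpha n-\ell\}$. Write $\bar f=f(\bar x)$. W.h.p.\ the total weight exceeds $\alpha n+\kappa n$. The constraint is then tight, and almost surely $\bar x$ has a fractional coordinate. So there is a unique multiplier $\la>0$ for which the reduced costs $r=Q\bar x-\la a$ satisfy $\bar x_i=1$ when $r_i>0$, and $\bar x_i=0$ when $r_i<0$. In this subsection,
\[
\rho(x):=\sum_i|r_i|\,|x_i-\bar x_i|.
\]
Since $Q$ is nonsingular with one positive eigenvalue,
\begin{equation}\label{eq:rcs}
\ang{Q\bar x,z}^2\ge2\bar f\,\ang{Qz,z}\qquad(z\in\R^n),
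\end{equation}
with equality only for multiples of $\bar x$. This is a form of the directional concavity of Bui et al.\ (2023). It holds at every point of positive value. Consequently, any Karush--Kuhn--Tucker point of $\bar P$ with positive value is the unique maximiser.

We first show that small reduced costs are rare.

\begin{lemma}\label{lem:box}
Let $B$ be a fixed matrix with columns of norm at most one, and let $c_1,\dots,c_n$ be independent with densities at most $1/\la$. Let $x$ maximise $\ang{c,x}-\frac12\norm{Bx}^2$ over $[0,1]^n$, and put $r=c-B^TBx$. For every index set $J$ and every $T\ge0$,
\[
\PP\left(|r_i|\le T\text{ for all }i\in J\right)\le\left((2T+1)/\la\right)^{|J|}.
\]
\end{lemma}
\begin{proof}
Fix $c_i$ for $i\notin J$. For $\xi\in\R^J$, let $R(\xi)$ be the minimum of $\frac12\norm{Bx}^2-\sum_{i\notin J}c_ix_i$ subject to $x_J=\xi$ and $x_i\in[0,1]$ for $i\notin J$. Then $R$ is convex and piecewise quadratic, and $R(\xi)-\frac12\norm{B_J\xi}^2$ is concave. Hence $R$ is continuously differentiable, with $0\preceq\nabla^2R\preceq B_J^TB_J$ on each piece.

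Let $\Pi$ be the projection onto $[0,1]^J$, and put $y=x_J+r_J$. Optimality gives $x_J=\Pi y$ and
\[
c_J=y-\Pi y+\nabla R(\Pi y).
\]
The right side is piecewise affine in $y$. Its Jacobian determinants are principal minors of the matrices $\nabla^2R$, so they lie in $[0,1]$ by Hadamard's inequality. On the event in question, $c_J$ lies in the image of $[-T,1+T]^J$. That image has volume at most $(2T+1)^{|J|}$.
\end{proof}

The next lemma describes a typical instance. Its last part adapts the conditioning and filling argument for linear knapsacks of Lueker (1982) and Dyer and Frieze (1989).

\begin{lemma}\label{lem:structure}
The following hold with high probability.
\begin{enumerate}
\item[a.] Every ball of radius $\varrho\ge n^{-1/3}$ contains at most $3\varrho n$ locations. For every line through two locations, the locations at distance at least $\kappa\sqrt s$ from it have total $\bar x$-mass at least $\kappa n$. Moreover, $(Q\bar x)_i\ge\kappa n$ for all $i$, $\bar f\ge\kappa n^2$, and $\kappa n\le\la\le Cn$.
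\item[b.] For every $T\ge\log n$, at most $CT$ indices have $|r_i|\le T$. Consequently,
\begin{equation}\label{eq:l1}
\norm{x-\bar x}_1^2\le C\left(\rho(x)+\log^2n\right)\qquad(x\in[0,1]^n).
\end{equation}
For any prescribed family of $n$ index sets of size at most $n^{0.995}$, depending only on the locations, each set contains at most $C$ indices with $|r_i|\le L^3$.
\item[c.] For $L\le T\le L^3$, at least $\kappa T$ indices have $-T\le r_i<0$.
\item[d.] We have $f\le\bar f-\rho/2$ on $\bar P$, and $\max_Pf-f^*\le L$. Every $x\in S_t$ satisfies
\[
\rho(x)+\la\left(\alpha n-\ang{a,x}\right)\le2t+L.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from the Dvoretzky--Kiefer--Wolfowitz inequality for the first coordinates. The part of the cube within distance $\kappa\sqrt s$ of a line has volume at most $\sqrt s(6\kappa)^{s-1}$, which is at most $\alpha/8$ for small $\kappa$. By Chernoff's bound, each of the tubes in question contains at most $\alpha n/4$ locations. On the other hand, $\norm{\bar x}_1\ge\alpha n-\ell\ge\alpha n/2$. This proves the second claim, and with it the bounds on $Q\bar x$ and $\bar f$. An index with $\bar x_i<1$ gives $\la\ge\kappa n$. Some index has $\bar x_i>0$ and $a_i\ge\alpha/2$, which gives $\la\le2n/\alpha$.

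(b) The point $\bar x$ solves the problem of Lemma~\ref{lem:box} with $c=\theta\chi-\la a$, where $\theta=\ang{\chi,\bar x}\in[0,n]$. Round $(\theta,\la)$ to a grid of spacing $n^{-3}$, and let $c',x'$ be the resulting coefficients and solution. The two optimality conditions give
\[
\norm{B(\bar x-x')}^2\le\ang{c-c',\bar x-x'}\le2n^{-2},
\]
so each reduced cost changes by at most one. Condition on the locations, and take a union bound over the $O(n^8)$ grid points with $\kappa n\le\la\le Cn$. For $T\ge1$ and a fixed index set $E$, the probability that $\la$ is in this range and at least $j$ indices of $E$ have $|r_i|\le T$ is at most
\[
Cn^8\left(\frac{C|E|T}{jn}\right)^j.
\]
For the first claim, use all indices, $j=\lceil C'T\rceil$ with $C'$ large, and dyadic $T$. For the last, take $T=L^3$ and $j=10^4$. Finally, $\norm{x-\bar x}_1\le CT+\rho(x)/T$ for all $T\ge\log n$, which gives \eqref{eq:l1}.

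(c) Let $Z=\{i:r_i<0\}$, $\psi=\phi_{\bar x}/\la$, and let $u_0$ be the minimum of $\psi$ on the cube. The unselected weight is at least $\kappa n$, and at most $C\log n$ indices have $r_i=0$. Hence $|Z|\ge\kappa n$. W.h.p.\ every set of this size contains a weight below $1-\kappa/2$, so $u_0\le1-\kappa/2$.

Condition on $Z$ and on the data outside $Z$. By uniqueness, these determine $\bar x$ and $\la$. The only remaining condition on an item of $Z$ is that it lie in $\Omega=\{(v,a)\in[0,1]^{s+1}:a>\psi(v)\}$. These items are therefore independent and uniform on $\Omega$. Each has $r_i\ge-T$ with probability at least $T/\la$. Chernoff's bound over dyadic $T$ gives (c).

(d) Keep this conditioning, and let $F(u)=\operatorname{vol}\{\psi\le u\}$, so that $\operatorname{vol}\Omega\le F(1)$. We first find an interval on which $F'$ is large.

Let $v$ be uniform on the cube, and let $y$ be any point of the cube. Let $d$ be the distance of $v$ from a line through $o$ and $y$. Pairing $v$ with $2o-v$ gives
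\[
\E\norm{v-y}\ge\E\sqrt{\norm{o-y}^2+d^2}\ge\norm{o-y}+\frac{s-1}{24\sqrt s}.
\]
Hence $\E\psi(v)\ge u_0+\kappa$. As $\psi\le C$, there is a constant $\kappa_1\in(0,1/2)$ with $F(u_0+\kappa_1)\le1-\kappa_1$. Choose $u_1$ with $F(u_1)=1-\kappa_1$, and put $u_2=\min\{u_1,1\}$. Then $u_2\ge u_0+\kappa$ and $F(u_2)\ge F(1)/2$. Since $F(C)=1$, the first part of \eqref{eq:bm} gives $(\log F)'\ge\kappa$ almost everywhere on $(u_0,u_2)$. The second part gives $F\ge F(u_2)/4$ on $[u_2-2\omega,u_2]$, for some $\omega=\kappa/s$. So $F'\ge\kappa\operatorname{vol}\Omega$ on that interval.

For an item of $Z$, the law of its weight, restricted to the event $r_i\ge-\ell^3$, has density
\[
\frac{F(a)-F(a-\ell^3/\la)}{\operatorname{vol}\Omega}\ge\frac{\kappa\ell^3}{n}\qquad(u_2-\omega\le a\le u_2).
\]
By thinning, w.h.p.\ we obtain $\ell^2$ \emph{candidates} with $-\ell^3\le r_i<0$ whose weights are independent and uniform on $[u_2-\omega,u_2]\subset[\kappa,1]$.

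Lueker (1998) proved that, for $j$ independent uniform variables on $[-1,1]$ and $j$ large, with probability at least $1-e^{-\kappa j}$ every number in $[-1/2,1/2]$ is within $e^{-\kappa j}$ of a subset sum. Form $\lceil\log^{3/2}n\rceil$ ordered \emph{fine pairs} of candidates. The law of each weight difference contains the uniform law on $[-\omega/2,\omega/2]$ with mass $1/2$. So w.h.p.\ the subset sums of these differences approximate all of $[-\omega/4,\omega/4]$ within $1/(2n)$. From the other candidates, w.h.p.\ we can form $\lceil8/\omega\rceil$ \emph{coarse pairs} with differences in $[\omega/8,\omega/4]$.

Round down the at most $C\log n$ fractional coordinates of $\bar x$, and add the first member of every pair. This adds weight $o(\ell)$. Add further candidates until the total weight is below the target $\alpha n-1/(2n)$ by at most one. Switch coarse pairs until it is within $\omega/4$ of the target, and then switch fine pairs. We obtain $x\in\K$ with unused capacity at most $1/n$, with $\norm{x-\bar x}_1\le C\ell$, and with $\rho(x)\le C\ell^4$. For every $x\in[0,1]^n$,
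\begin{equation}\label{eq:u}
u(x):=\ang{Q\bar x,x-\bar x}=\la\ell-\rho(x)-\la\left(\alpha n-\ang{a,x}\right).
\end{equation}
Expanding $f$ at $\bar x$ therefore gives $f^*\ge\bar f+\la\ell-C\ell^4$.

Conversely, \eqref{eq:rcs} with $z=x$ gives $f(x)\le\bar f+u+u^2/(4\bar f)$, where $u=u(x)\ge-2\bar f$. For $U\ge0$, the chord of this convex function over $[-2\bar f,U]$ has slope at least $1/2$. Hence
\[
f(x)\le\bar f+U+\frac{U^2}{4\bar f}-\frac{U-u(x)}2\qquad\text{whenever }u(x)\le U.
\]
Take $U=0$ on $\bar P$, and $U=\la\ell$ on $P$. Since $C\ell^4=o(L)$, all three claims follow.
\end{proof}

\begin{theorem}\label{thm:cdp}
For each $\eta\in(0,1)$ there is $C=C(\alpha,\eta)$ such that, with probability at least $1-\eta-o(1)$, Algorithm~\ref{alg} solves the random capacitated diversity problem in at most
\[
C\log n+e^{C\sqrt{\log s}}
\]
iterations.
\end{theorem}
\begin{proof}
\emph{Step 1: losses above $L$.} Let $t\ge L$ and $\zeta=B^Tg'$. Each $x\in S_t$ has $\rho(x)\le3t$, so
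\[
\ang{\zeta,x-\bar x}\le3\sqrt t+\sum_i\left(|\zeta_i|-|r_i|/\sqrt t\right)_+.
\]
Each $\zeta_i$ has variance at most one. By Lemma~\ref{lem:structure}(b), the sum has expectation at most $\sum_ie^{-r_i^2/(2t)}\le C\sqrt t$. Sudakov's inequality gives $M(t)\le C$. By Lemma~\ref{lem:iter}, at most $C\log n$ iterates have loss above $L$.

For smaller losses, we move the locations slightly without changing their distribution. The move acts as a Gaussian linear term on the few variables that matter.

\emph{Step 2: moving the locations.} Divide the cube into cells of side $\mu=1/\lceil n^{0.1}\rceil$. Write $V=(v_i)$, and obtain $V^\circ$ by resampling each location uniformly in its cell. Put
\[
\gamma_i=\frac1{\sqrt s}\sum_{j\ne i}\bar x_j\frac{v_i-v_j}{\norm{v_i-v_j}},
\]
and define $\bar x^\circ$ and $\gamma_i^\circ$ in the same way from $(V^\circ,a)$. Let
\[
\delta_i=L/\max\{\norm{\gamma_i^\circ},n^{0.99}\}.
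\]
Obtain $v_i'$ by reflecting $v_i+\delta_ig_i$ into the cell of $v_i$, where the $g_i$ are independent standard Gaussian vectors in $\R^s$.

Given $(V^\circ,a)$, the $v_i$ are independent and uniform in their cells, and the $\delta_i$ are fixed. The reflected Gaussian kernel is symmetric. Thus $(V,V',a)$ and $(V',V,a)$ have the same law. It suffices to analyse the instance $(V',a)$, whose quantities we mark with primes. Lemma~\ref{lem:structure} holds for both instances.

The distances $q_{ij}$ for $V$ and $V^\circ$ differ by at most $2\mu$, so $f(\bar x^\circ)\ge\bar f-2\mu n^2$. Lemma~\ref{lem:structure}(d) and \eqref{eq:l1} give $\norm{\bar x^\circ-\bar x}_1\le C\sqrt\mu\,n$. Treating separately the at most $3\sqrt\mu\,n$ locations within $\sqrt\mu$ of $v_i$, we obtain
\begin{equation}\label{eq:grad}
\norm{\gamma_i-\gamma_i^\circ}\le C\sqrt\mu\,n\le Cn^{0.95}.
\end{equation}
W.h.p.\ all $\norm{g_i}\le\ell$, so no location moves by more than $n^{-0.98}$.

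Let $E_1$ index the locations within $n^{-0.98}$ of the boundary of their cell. W.h.p.\ $|E_1|\le n^{0.13}$. Let $E_2=\{i:\norm{\gamma_i}<2n^{0.99}\}$ and $E=E_1\cup E_2$. Nonzero vectors $y,y'$ at angle $\vartheta$ satisfy
\[
\ang{\frac{y}{\norm{y}}-\frac{y'}{\norm{y'}},y-y'}=\left(\norm{y}+\norm{y'}\right)(1-\cos\vartheta)\ge0.
\]
A location at distance at least $\kappa\sqrt s$ from the line through $v_i,v_j$ sees these points at an angle with $\sin\vartheta\ge\kappa\norm{v_i-v_j}/\sqrt s$. By Lemma~\ref{lem:structure}(a),
\[
\ang{\gamma_i-\gamma_j,v_i-v_j}\ge\kappa n\norm{v_i-v_j}^2/s.
\]
So the locations of $E_2$ lie in a ball of radius $n^{-0.009}$ about one of them. Such a ball contains at most $3n^{0.991}$ locations. Put $I_0=\{i:|r_i|\le L^3\}$. Lemma~\ref{lem:structure}(b), applied to the unions of $E_1$ with these $n$ balls, gives $|I_0\cap E|\le C$.

Let $\Delta=(Q'-Q)\bar x$. Expand each distance to first order. Splitting the remainders at distance $n^{-1/3}$ bounds their contribution to $\Delta_i$ by $C(n^{2/3-0.98}+n^{4/3-1.96})$. The first-order contribution of the moves of $v_j$, $j\ne i$, is within $2|E_1|n^{-0.98}$ of a conditionally centred Gaussian with standard deviation at most $n^{-0.48}$. Hence w.h.p.
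\[
\Delta_i=\ang{\gamma_i,v_i'-v_i}+O(n^{-0.3})\qquad\text{for all }i.
\]
Together with \eqref{eq:grad}, this gives
\begin{equation}\label{eq:Delta}
|\Delta_i|\le L^2\ \text{ for all }i,\qquad\Delta_i=L\xi_i+O(n^{-0.03})\ \text{ for }i\notin E.
\end{equation}
Here the $\xi_i=\ang{\gamma_i,g_i}/\norm{\gamma_i}$ are independent standard Gaussians given $(V,V^\circ,a)$. Since $|I_0|\le CL^3$, w.h.p.\ we also have $|\Delta_i|\le\Lambda:=3L\sqrt{\log L}$ on $I_0\setminus E$. Finally, for $z=x-\bar x$,
\begin{equation}\label{eq:compare}
f'(x)-f'(\bar x)=f(x)-\bar f+\ang{\Delta,z}+O\left(n^{-0.98}\norm{z}_1^2\right).
\end{equation}

\emph{Step 3: few variables matter.} Put $d=\norm{\bar x'-\bar x}_1$. Taking $x=\bar x'$ in \eqref{eq:compare}, and splitting $\ang{\Delta,z}$ over $I_0\setminus E$, $I_0\cap E$ and the remaining indices, gives
\[
0\le-\tfrac12\rho(\bar x')+\Lambda d+CL^2+\rho(\bar x')/L+Cn^{-0.98}d^2.
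\]
By \eqref{eq:l1}, this yields $d\le C\Lambda$. Therefore
\begin{equation}\label{eq:rprime}
r_i'=r_i+\Delta_i-(\la'-\la)a_i+O(\Lambda).
\end{equation}
By Lemma~\ref{lem:structure}(c), for a large enough constant $C$, more than $d+|I_0\cap E|$ indices have $-C\Lambda\le r_i<0$. One of them lies outside $E$ and has $\bar x_i'<1$, so that $r_i'\le0$. Its weight is at least $\kappa$ by Lemma~\ref{lem:structure}(a). Hence $\la'-\la\ge-C\Lambda$ w.h.p. By the symmetry of $V$ and $V'$, we get $|\la'-\la|\le C\Lambda$ w.h.p.

For a large constant $C_1$, put $I=\{i\notin E:|r_i|\le C_1\Lambda\}$. This set depends only on $(V,a)$, and $L\le|I|\le C\Lambda$. Outside $I\cup(I_0\cap E)$, equation \eqref{eq:rprime} shows that $r_i'$ has the sign of $r_i$ and that $|r_i'|>3L$. By Lemma~\ref{lem:structure}(d), every $x\in S_L'$ agrees with $\bar x$ on these coordinates.

\emph{Step 4: losses at most $L$.} Condition on $(V,V^\circ,a)$. Fix one of the boundedly many binary patterns on $I_0\cap E$. Let $\hat P$ consist of the points of $P$ that have this pattern and agree with $\bar x$ outside $I\cup(I_0\cap E)$. If nonempty, it is a knapsack polytope in $[0,1]^I$, so it has $2$-sparse edges. With $u$ as in \eqref{eq:u}, define
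\[
\hat f(x)=f(x)-\frac{(u(x)-\la\ell)^2}{4\bar f}+L\sum_{i\in I}\xi_ix_i.
\]
Its Hessian is $-G$, where $G=Q\bar x\bar x^TQ/(2\bar f)-Q$. By \eqref{eq:rcs} we have $G\succeq0$, and $G_{ii}\le C$. After division by a fixed power of two, $\hat f$ thus has the quadratic form \eqref{eq:model} in $|I|$ variables, up to an additive constant, with $\sigma=\kappa/\sqrt{\log L}$. Let $\hat S_t$ and $\hat M(t)$ refer to $\hat f$ on the binary points of $\hat P$, in the metric of $G$.

On $\hat P$ we have $\norm{x-\bar x}_1\le C\Lambda$ and $\rho(x)\le n^{o(1)}$. On $S_L'$ the unused capacity is at most $CL/n$. So $|u(x)-\la\ell|\le n^{o(1)}$ on $S_L'\cap\hat P$. By \eqref{eq:Delta} and \eqref{eq:compare}, after adding to $\hat f$ a term independent of $x$,
\[
\hat f\le f'+O(n^{-0.02})\ \text{ on }\hat P,\qquad\hat f=f'+O(n^{-0.02})\ \text{ on }S_L'\cap\hat P.
\]
If $S_L'$ meets $\hat P$, the integrality gap of $\hat f$ is therefore at most $3L\le3|I|$. Moreover, $S'_t\cap S_L'\cap\hat P\subset\hat S_{2t}$ for all $t\ge n^{-0.01}$.

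If two iterates in $\hat P$ have loss in $(t/2,t]$ for such a $t$, then \eqref{eq:sep} shows that their difference $z$ satisfies
\[
\ang{Gz,z}\ge-\ang{Qz,z}\ge-\ang{Q'z,z}-n^{-0.9}\ge t/2.
\]
So at most $\hat M(2t)$ iterates in $S_L'\cap\hat P$ have loss in $(t/2,t]$. Apply Proposition~\ref{prop:scales} with $\eps=1$, dividing $\eta$ among the patterns. Its threshold $t_0\ge\kappa/\sqrt{\log L}$ exceeds $2n^{-0.01}$. Summing over scales and patterns, at most $e^{C\sqrt{\log L}}$ iterates have loss at most $L$. Since $\log L\le C(\log s+\log\log n)$, this is at most $C\log n+e^{C\sqrt{\log s}}$.
\end{proof}

\subsection{Max-sum diversity problem}

Now replace the capacity by the constraint $\sum_ix_i=p$, where $p=\alpha n+O(1)$ and $\alpha\in(0,1)$. Assume $\log^{10}n\le s=n^{o(1)}$. We allow tangent planes anywhere on this hyperplane. This covers both algorithms of Bui et al.\ (2023), with or without their cuts from the continuous relaxation.

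The difference from the capacitated case has a simple source. Random weights spread the reduced costs over a range of order $n$ in every dimension. Without weights, the range is only of order $n/\sqrt s$, so many more variables are nearly undecided.

For $z$ with zero sum, write $\En(z)=-\frac12\ang{Qz,z}$. Let $\mathcal G$ be the event that all $q_{ij}^2$ with $i\ne j$, and all $2q(o,v_i)^2$, are within $C\sqrt{\log n/s}$ of $1/6$. By Hoeffding's inequality, $\PP(\mathcal G)\ge1-n^{-3}$.

\begin{lemma}\label{lem:energy}
On $\mathcal G$ we have $\En(z)\ge\mu\norm{z}^2$, where $\mu=\kappa/\sqrt{\log n}$. With high probability, every $z$ with zero sum and at most $j$ nonzero entries also satisfies $\En(z)\le C(1+j\log n/s)\norm{z}^2$, for all $j$.
\end{lemma}
\begin{proof}
The identity $q=(4\pi)^{-1/2}\int_0^\infty(1-e^{-uq^2})u^{-3/2}du$ gives
\[
\En(z)=\frac1{4\sqrt\pi}\int_0^\infty\ang{K_uz,z}u^{-3/2}du,\qquad K_u=[e^{-uq_{il}^2}]\succeq0.
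\]
For $u\ge14\log n$, diagonal dominance gives $K_u\succeq I/2$. This proves the lower bound.

Linearising the square root at $1/6$ gives $q_{il}=\kappa_0+\kappa_1q_{il}^2+O(\log n/s)$ for $i\ne l$, with absolute constants $\kappa_0,\kappa_1>0$. Thus
\[
\En(z)\le C\norm{z}^2+\frac Cs\Big\Vert\sum_iz_i(v_i-o)\Big\Vert^2+\frac{C\log n}{s}\norm{z}_1^2.
\]
An $s\times j$ matrix with independent centred entries in $[-1,1]$ has norm at most $C(\sqrt s+\sqrt j+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound over supports completes the proof.
\end{proof}

Let $\bar x$ be the unique optimum of the continuous relaxation, and let $\bar f=f(\bar x)$. Let $I$ be its set of fractional coordinates, and let $D$ be its squared distance from $\{0,1\}^n$.

\begin{lemma}\label{lem:frac}
With high probability, $|I|\le s\log^{0.2}n$ and $D\ge\sqrt s/\log^{1.7}n$.
\end{lemma}
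\begin{proof}
Let $x^-$ be the continuous optimum without location $n$, extended by $x_n^-=0$. Put $\phi=\phi_{x^-}$, and let $\la$ be the least value of $\phi(v_i)$ on the support of $x^-$. Every $i<n$ with $\phi(v_i)>\la$ has $x_i^-=1$. So there are at most $p-1$ such indices, and $x^-$ has mass at least one at level $\la$. Put $r=\phi(v_n)-\la$ and $z=\bar x-x^-$. Optimality of $x^-$ gives
\begin{equation}\label{eq:cavity}
0\le\bar f-f(x^-)\le r\bar x_n-\En(z).
\end{equation}

Suppose $n\in I$. Then $r>0$, and the support of $\bar x$ contains some $j<n$ with $\phi(v_j)\le\la$. Optimality gives $(Q\bar x)_n\le(Q\bar x)_j$. By Cauchy--Schwarz for $\En$,
\[
r\le(Qz)_j-(Qz)_n\le2\sqrt{\En(z)q_{nj}}\le2\sqrt r.
\]
Thus $n\in I$ implies $0<r\le4$.

Suppose instead that $\mathcal G$ holds and $r\in[\mu/4,\mu/2]$. Moving mass $r/2$ from level $\la$ to location $n$ gains at least $r^2/4$. With \eqref{eq:cavity} and Lemma~\ref{lem:energy}, this gives
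\begin{equation}\label{eq:window}
\mu/16\le\bar x_n\le\norm{z}\le1/2.
\end{equation}

Given the first $n-1$ locations, $\phi(v_n)$ has distribution function $F(u)=\operatorname{vol}\{\phi\le u\}$. If those locations satisfy the conditions of $\mathcal G$, then $\la\ge0.4p$ and $\phi(o)\le0.3p$. By \eqref{eq:bm}, $F'\le Cs/n$ on $[0.35p,\infty)$. Hence $\PP(n\in I)\le Cs/n$. Exchangeability and Markov's inequality give the bound on $|I|$.

We next bound $F'$ from below. By \eqref{eq:kernel}, the functions $\psi-u$, where $\psi$ is an average of functions $q(\cdot,y)$ with $y$ in the cube and $|u|\le2$, have Rademacher complexity $O(n^{-1/2})$. Compose them with a linear ramp from $0$ to $1$ of width $n^{-1/4}$. By symmetrisation and contraction (Ledoux and Talagrand, 1991), w.h.p.\ the empirical means of all the compositions are within $o(1)$ of their expectations. At least $p$ locations have $\phi\ge\la$, and at most $p$ have $\phi>\la$. Since $F'\le Cs/n$ and $sn^{-1/4}\to0$, it follows that w.h.p.\ $F=1-\alpha+o(1)$ on $[\la,\la+1]$.

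The function $\phi$ is $(p/\sqrt s)$-Lipschitz, so the Poincar\'e inequality on the cube bounds its variance by $p^2/s$. Chebyshev's inequality then gives $F(\la+Cn/\sqrt s)\ge1-\alpha/2$. By log-concavity, w.h.p.
\[
F'\ge\kappa\sqrt s/n\quad\text{almost everywhere on }[\la,\la+1].
\]

Let $D^-$ be the squared distance of $x^-$ from the binary vectors, and put $k=\sqrt s/\log^{1.7}n$. The event that $\mathcal G$ holds, $D^-\le k$ and $r\in[\mu/4,\mu/2]$ has probability at least
\[
\left(\PP(D^-\le k)-o(1)\right)\kappa\mu\sqrt s/n-n^{-3}.
\]
By \eqref{eq:window}, it implies $D\le4k$ and $\bar x_n\in[\mu/16,1/2]$. When $D\le4k$, at most $Ck/\mu^2$ coordinates lie in this interval. By exchangeability, the event therefore has probability at most $Ck/(\mu^2n)$. Hence
\[
\PP(D^-\le k)\le Ck/(\mu^3\sqrt s)+o(1)=o(1).
\]
Applying this with $n+1$ locations proves the bound on $D$.
\end{proof}

\begin{theorem}\label{thm:mdp}
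With high probability, every certificate $Y\subset\{y\in\R^n:\sum_iy_i=p\}$ for the random max-sum diversity problem has at least $\exp(\sqrt s/\log^4n)$ points.
\end{theorem}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:energy} and~\ref{lem:frac}. Every feasible $x$ has $f(x)\le\bar f-\En(x-\bar x)$, so $f^*\le\bar f-\mu D$. Let $U$ be the space of vectors with zero sum supported on $I$. On $U$ we have $\En(z)\le K\norm{z}^2$, where $K=C\log^{1.2}n$.

Let $X$ have independent binary coordinates with mean $\bar x$. A sum of independent Bernoulli variables with integer mean has that mean as a mode (Jogdeo and Samuels, 1968). So $X$ is feasible with probability at least $1/(n+1)$. In that case $X-\bar x\in U$ and $\ang{Q\bar x,X-\bar x}=0$.

Fix $y\in Y$, put $w=y-\bar x$, and let $\zeta$ be the orthogonal projection of $Qw$ onto $U$. For feasible $X$,
\[
h(X,y)=\bar f+\En(w)+\ang{\zeta,X-\bar x}.
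\]
Also $\norm{\zeta}^2=\ang{Qw,\zeta}\le2\sqrt{\En(w)\En(\zeta)}$, so $\norm{\zeta}^2\le4K\En(w)$. If $w=0$, then $h(X,y)>f^*$ for every feasible $X$. Otherwise, Hoeffding's inequality gives
\[
\PP\left(X\text{ is feasible and }h(X,y)\le f^*\right)\le\exp\left(-\frac{(\En(w)+\mu D)^2}{2K\En(w)}\right)\le e^{-2\mu D/K}.
\]
A certificate must account for every feasible $X$. Thus $|Y|\ge e^{2\mu D/K}/(n+1)$. Finally, $\mu D/K\ge\kappa\sqrt s/\log^{3.4}n$ and $\sqrt s\ge\log^5n$, which gives the claim.
\end{proof}

\section{Conclusion and future work}

We have bounded the number of tangent planes by the number of clusters of near-optimal solutions, and shown that a random linear term keeps this number small across all scales of loss. This gives a nearly logarithmic smoothed bound for the extended cutting plane method on concave binary programs with a matroid constraint and few side constraints. It also separates the two random diversity problems. With polylogarithmically many coordinates, the capacitated problem needs $O(\log n)$ cuts, while the cardinality-constrained problem can need superpolynomially many.

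These results are asymptotic, and their constants are too large to predict cut counts at the sizes used in experiments. We do not know whether the factor $(\log n)^\eps$ in Theorem~\ref{thm:smooth} can be removed, or whether $\sigma^{-3/2}$ can be replaced by $\sigma^{-1}$ for all smooth objectives. For nonconcave objectives we have treated a single random capacity constraint. The generalised and bi-level diversity problems remain open, as does the cost of the mixed-integer linear subproblems.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Ageev, A.A., Sviridenko, M.I., 2004. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. 8, 307--328.
\item Beier, R., V\"ocking, B., 2006. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 855--881.
\item Borst, S., Dadush, D., Huiberts, S., Tiwari, S., 2023. On the integrality gap of binary integer programs with Gaussian data. Math. Program. 197. arXiv:2012.08346.
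\item Bui, H.T., De Marchi, A., 2025. Cutting plane methods with gradient-based heuristics. arXiv:2511.00520.
\item Bui, H.T., Loxton, R., Lin, Q., 2025. On cutting plane algorithms for nonlinear binary optimization. SIAM J. Optim. 35, 1364--1392.
\item Bui, H.T., Spiers, S., Loxton, R., 2023. Cutting plane algorithms are exact for Euclidean max-sum problems. arXiv:2309.09251. Journal version: Solving Euclidean max-sum problems exactly with cutting planes, Comput. Oper. Res. 168 (2024), 106682.
\item Cevallos, A., Eisenbrand, F., Zenklusen, R., 2016. Max-sum diversity via convex programming. Proc. SoCG. arXiv:1511.07077.
\item Chatterjee, S., Ray, S., 2024. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513.
\item Dey, S.S., Dubey, Y., Molinaro, M., 2021. Branch-and-bound solves random binary IPs in polytime. Proc. SODA. arXiv:2007.15192.
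\item Duran, M.A., Grossmann, I.E., 1986. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Math. Program. 36, 307--339.
\item Dyer, M.E., Frieze, A.M., 1989. Probabilistic analysis of the multidimensional knapsack problem. Math. Oper. Res. 14, 162--176.
\item Hijazi, H., Bonami, P., Ouorou, A., 2014. An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS J. Comput. 26, 31--44.
\item Jogdeo, K., Samuels, S.M., 1968. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Ann. Math. Statist. 39, 1191--1195.
\item Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.
\item Lueker, G.S., 1982. On the average difference between the solutions to linear and integer knapsack problems. In: Applied Probability--Computer Science: The Interface, vol.~1. Birkh\"auser.
\item Lueker, G.S., 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Struct. Algorithms 12, 51--62.
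\item Mulmuley, K., Vazirani, U.V., Vazirani, V.V., 1987. Matching is as easy as matrix inversion. Combinatorica 7, 105--113.
\item Munos, R., 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. Adv. Neural Inf. Process. Syst. 24.
\item Perevozchikov, A.G., 1990. The complexity of the computation of the global extremum in a class of multi-extremum problems. USSR Comput. Math. Math. Phys. 30, 28--33.
\item Schoenberg, I.J., 1937. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. Ann. Math. 38, 787--793.
\item Spielman, D.A., Teng, S.-H., 2004. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51, 385--463.
\item Spiers, S., Bui, H.T., Loxton, R., 2023. An exact cutting plane method for the Euclidean max-sum diversity problem. Eur. J. Oper. Res. 311, 444--454.
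\item Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
\item Vitale, R.A., 1996. The Wills functional and Gaussian processes. Ann. Probab. 24, 2172--2178.
\item Westerlund, T., Pettersson, F., 1995. An extended cutting plane method for solving convex MINLP problems. Comput. Chem. Eng. 19, 131--136.
\end{list}

\end{document}
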